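# Where Iterated Depth Expansion Ends: An Inverse-Depth Law with a Reducible Floor in Normalized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-initialized residual block lowers the risk whenever its features correlate with the activation gradient. We ask where this "jumpboard" step leads when it is repeated indefinitely in a post-normalized network with a fixed scalar head. We show that the risk can decrease at every step, follow an exact inverse-depth law, and converge to a floor that one suitable block could remove at any time. For high-dimensional inputs with imbalanced labels, the smallest eigenvalue of one signed moment matrix decides whether this happens. For random labels this gives a sharp width-to-data threshold. On a linearly separable task, the failure persists for every choice of insertion layers, even when earlier blocks are retrained during growth.

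## 1 Introduction

The loss of a deep network often falls like a power of its size toward a constant, and that constant is usually read as irreducible. Cheng et al. [1] propose a mechanism for the gain from depth. One inserts a block with zero output and takes a small gradient step on its output matrix. The resulting *jumpboard model* is strictly better unless that gradient vanishes, and a model is *deepest* when the gradient vanishes at every position. Under two further assumptions, which tie the gradient to the remaining excess risk, they obtain a power law.

In this paper, we drop those two assumptions and study the repeated step itself. If the process never reaches a deepest model, and its blocks are universal approximators, must it approach the best attainable risk? The answer is no, and the reason is the chain

$$\text{normalization rewards contraction}\;\longrightarrow\;\text{bounded distortion}\;\longrightarrow\;\text{frozen errors}.$$

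We make three contributions. First, we give a criterion under which no amount of added depth corrects any error of a confident model. The risk then approaches its floor at rate $1/\text{depth}$, with a constant independent of the data and the loss. Second, we show that in high dimension the same criterion governs growth from an untrained network, and that it is sharp. For example, with the sigmoid loss and hypercube inputs, *every* labeling with at most 8% negative labels leads to the constant classifier. Third, for symmetric data we show that no choice of insertion layers avoids the floor.

## 2 Related Work

The closest works are [1] and its two sequels. Liu et al. [2] prove that a nonzero insertion gradient is necessary as well as sufficient for a first-order gain, and Zhang et al. [3] sharpen its transfer to test data. Both concern one insertion. Sequential construction of residual blocks also appears in boosting [4, 5, 6], where the guarantees rest on weak-learning or related conditions.

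Rich near-identity blocks exclude bad critical points [7]. Barboni, Peyré and Vialard [8] prove local convergence for our blocks without normalization, and note that their inequality allows unbounded trajectories to stall. Non-convergence and exponential slowdown are known for deep linear networks [9, 10]. We identify the limit, the rate and the boundary of failure for nonlinear normalized growth.

Inverse-depth scaling was observed in language models by Liu et al. [11], with a different explanation. Minority collapse [12] is a property of minimizers, whereas our limit is not a minimizer. Our proofs borrow the classical bounded-distortion argument from one-dimensional dynamics. The moment recursion resembles ensemble collapse in Kalman inversion [13].

## 3 Notation and Assumptions

Representations lie on the unit sphere $\mathbb S\subset\mathbb R^N$, and $d=N-1\ge1$. The head is a fixed unit vector $w$. We write $z=uw+v$ with $v\perp w$, and $s=\operatorname{artanh}u$. Blocks, models and risks are

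$$T_V(z)=\frac{z+V\psi(z)}{|z+V\psi(z)|},\qquad f(x)=\langle w,T_{V_L}\circ\cdots\circ T_{V_1}(x)\rangle,\qquad R(f)=\mathbb E\,\ell(yf(x)).$$

Here $y=\pm1$, and $x\in\mathbb S$ is the input or the last representation of a frozen reference model. The law of $(x,y)$ may be a population or an empirical distribution. We write $R(1)$ for the risk of the constant predictor $1$, and $R^\star$ for the infimum of $R$ over measurable $f:\mathbb S\to[-1,1]$.

**Assumption 1 (loss).** $\ell\in C^2[-1,1]$ and $\ell'<0$. Define

$$a(u,y)=y|\ell'(yu)|,\qquad p_u=\frac{|\ell'(u)|}{|\ell'(u)|+|\ell'(-u)|},\qquad p_*=\min_{0\le u\le1}p_u.$$

The logistic loss $\log(1+e^{-\gamma t})$ has $p_*=p_1=1/(1+e^\gamma)$. The sigmoid loss $1/(1+e^{\gamma t})$ has $p_*=p_1=1/2$.

**Assumption 2 (features).** The map $\psi$ takes values in a Hilbert space, and $\langle\psi(z),\psi(z')\rangle=K(\langle z,z'\rangle)$. Here $K(t)=\sum_nK_nt^n$ with $K_n\ge0$, $K_1>0$ and $K(1)=1$. Moreover $K>0$ on $[-1,1]$, and $\sqrt{1-t^2}\,|K''(t)|$ is bounded.

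Examples are the affine kernel $(2+t)/3$, the Gaussian kernel $e^{t-1}$, and an infinitely wide ReLU layer with standard Gaussian weights and biases. The last two have all $K_n>0$.

**Top growth.** Start from $f_0(x)=\langle w,x\rangle$. To obtain $f_{k+1}$, append a block to $f_k$ with $V=-\eta_k\nabla_VR|_{V=0}$. This is the jumpboard of [1, Corollary 1]. We assume $0<\eta_k\le\eta_0$, for a small constant $\eta_0(K,\ell)$, and

$$t_k:=\sum_{j<k}\eta_j\to\infty.$$

For a constant step size, $t_k$ is proportional to depth.

**General growth.** At step $k$, insert finitely many zero blocks at any positions. Then update every block $l$ by $-\eta_{k,l}\nabla_{V_l}R$, where $\eta_{k,l}\ge0$ and $\eta_k:=\sum_l\eta_{k,l}>0$. Again $t_k\to\infty$. The schedule is *$\delta$-spread* if

$$\eta_k\le\delta\ \text{ for all }k,\qquad \sum_k\frac{\eta_{k,l}}{1+t_k}\le\delta\ \text{ for every block }l.$$

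When $\eta_k\le\delta$, this includes jumpboard insertion at arbitrary, adaptively chosen positions. It also includes training all blocks at equal rates, provided the depth stays above $C\delta^{-1}\log^2(e+t_k)$ for an absolute constant $C$.

## 4 Main Results

Assumptions 1 and 2 hold throughout. Put

$$\theta_1=2+\frac{2K'(1)}d,\qquad \theta_2=1-K(-1)+\frac{K'(1)+K'(-1)}d.$$

We begin with a confident reference model, whose representations lie near one or both of the poles $\pm w$.

**Theorem 1 (Frozen errors and the inverse-depth law).** *Let $\Sigma\subseteq\{\pm1\}$ have $n\ge1$ elements. Suppose that*

$$x=\sigma\sqrt{1-\rho^2|\xi|^2}\,w+\rho\xi,\qquad \sigma\in\Sigma,\quad \xi\perp w,\quad|\xi|\le1 .$$

*Define $\omega=\sigma y|\ell'(\sigma y)|$ and $R_\infty=\mathbb E\,\ell(\sigma y)$. With $\mathbf 1_\sigma$ the indicator of the cap at $\sigma w$, define*

$$\mathcal M_\sigma=\mathbb E\Big[\omega\tbinom1\xi\tbinom1\xi^{\!\top}\mathbf 1_\sigma\Big].$$

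*There is $C=C(K,\ell)$ such that, if $0<\lambda\le1$ and $0<\rho\le(\lambda/2)^C$, top growth satisfies the following.*

*(a) Suppose $\mathcal M_\sigma\succeq\lambda I$ for each $\sigma\in\Sigma$. Then no point of the caps ever changes its predicted sign, and $f_k\to\sigma$ uniformly on them. The risk decreases strictly at every step, and*

$$R(f_k)=R_\infty+\frac{1+o(1)}{2\theta_nt_k}\qquad(k\to\infty).$$

*(b) Suppose $n=1$, $\mathbb E\omega\ge\lambda$ and $\lambda_{\min}(\mathcal M_\sigma)\le-\lambda$. Then $\lim_kR(f_k)<R_\infty$.*

The weight $\omega$ is positive on correct predictions and negative on errors. Thus (a) applies when no affine function concentrates its square on the errors. In high dimension, no initial confidence is needed.

**Theorem 2 (A sharp criterion in high dimension).** *Fix $p<p_*$ and $\lambda,\Lambda>0$. Let $N$ be large in terms of these constants, $K$ and $\ell$. Suppose that $x=uw+v$ satisfies*

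$$|u|\le N^{-1/3},\qquad \mathbb E\,xx^\top\preceq\frac\Lambda NI,\qquad \mathbb P(y=-1)\le p,$$

*and put*

$$\mathcal M=\mathbb E\Big[y|\ell'(y)|\tbinom1{\sqrt Nv}\tbinom1{\sqrt Nv}^{\!\top}\Big].$$

*(a) If $\mathcal M\succeq\lambda I$, top growth converges to the constant $1$ uniformly on the band $|u|\le N^{-1/3}$. The risk decreases strictly at every step, and*

$$R(f_k)=R(1)+\frac{1+o(1)}{2\theta_1t_k}\qquad(k\to\infty).$$

*(b) If $\lambda_{\min}(\mathcal M)\le-\lambda$, then $\lim_kR(f_k)<R(1)$. However, $R(f_k)>R(1)$ as long as $t_k\le\exp(N^{1/5})$.*

**Corollary 1 (Every rare class is lost).** *Fix $p<p_*^2/3$. Let $x$ be uniform on the unit sphere of $w^\perp$, or on the cube $\{\pm d^{-1/2}\}^d\subset w^\perp$. For large $N$, Theorem 2(a) applies to every labeling with $\mathbb P(y=-1)\le p$.*

**Corollary 2 (Width–data threshold).** *Train on $M$ independent uniform points of $\mathbb S$. Let the labels be independent of the inputs, with negative fraction tending to $p\in(0,p_*)$, and let $N/M\to\alpha\in(0,1)$. With probability tending to one, Theorem 2(a) applies if*

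$$\arcsin\sqrt p+\arcsin\sqrt\alpha<\arcsin\sqrt{p_1},$$

*and Theorem 2(b) applies if the reverse strict inequality holds.*

**Theorem 3 (No insertion layer helps).** *Fix $p<p_*$. There is $\delta=\delta(p,K,\ell)>0$ with the following property. Suppose that $N\ge1/\delta$, that the law of $(x,y)$ is invariant under the orthogonal maps of $x$ fixing $w$, and that*

$$\mathbb E\,e^{|s(x)|/\delta}\le2,\qquad \mathbb P(y=-1)\le p.$$

*Then under every $\delta$-spread schedule, the insertion gradient is nonzero at every position and every step, and the risk decreases strictly. Moreover $f_k(x)\to1$ for all $x\ne\pm w$, and*

$$R(f_k)-R(1)\asymp\frac1{1+t_k},$$

*with constants depending only on $p,K,\ell$.*

For uniform $x$, the density of $s$ is proportional to $\operatorname{sech}^ds$, so the moment condition holds for large $N$. Theorem 3 therefore covers the halfspace $y=\operatorname{sign}(u-u_0)$, where $u_0$ is the $p$-quantile of $u$. On this task, repeating the small affine branch $V\psi(z)=\varepsilon(u-u_0)w$ drives the risk to its minimum $\ell(1)$.

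The floors in Theorems 1 and 2 are not limits of expressivity either.

**Proposition 1 (The floor is reducible).** *Suppose all $K_n>0$. At every step of top growth, appending one block with a suitable $V$ gives risk arbitrarily close to $R^\star$.*

For deterministic labels, the floors in Theorems 1(a) and 2(a) exceed $R^\star$ by $\ell(-1)-\ell(1)$ times the limiting error rate.

## 5 Proof Roadmap

**Contraction outruns nonlinearity.** On a cap of radius $r$, a gradient block contracts at rate of order $r^2$, and its non-affine part is of higher order. The decrease in risk controls the sum of these higher-order terms. In Theorem 1(a), the whole stack therefore acts on each cap almost affinely, which preserves positivity of $\mathcal M_\sigma$. The proof is in Appendix B.

**High dimension delivers the data to a pole.** For a long initial phase, the blocks act on the data almost as a translation followed by a scalar contraction. Theorem 1 takes over when this phase ends. The proof is in Appendix C.

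**Distortion is bounded for every insertion order.** Under symmetry, each block increases $s$, and the logarithm of its derivative is at most a constant times its displacement times $\operatorname{sech}s$. Since $\operatorname{sech}$ is integrable, total distortion is bounded however the blocks are ordered. The proof is in Appendix D.

## 6 Roles of Depth, Width, and Data

**Depth.** Assumptions G and G′ of [1] force the excess risk to tend to zero. They therefore cannot both hold in our examples if excess risk is measured from the best attainable risk. Measured from the limit of the process, the rate is the one they associate with $\beta=1$. A power-law fit to such a curve would recover that limit and give no sign that it is reducible.

**Data.** The failure occurs with exact population gradients, so more data does not repair it. In Corollary 2, increasing the sample size at fixed width moves the process into the frozen regime. When the minority labels are noise, this prevents memorization. When they are signal, as they may be in Corollary 1, the signal is lost.

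**Depth–width coupling.** For the sigmoid loss, the threshold in Corollary 2 is

$$N/M=\tfrac12-\sqrt{p(1-p)}.$$

With 10% negative labels, unlimited depth beats the constant classifier on the training set only if the width is at least about $M/5$. The threshold does not depend on the features.

## 7 Discussion and Conclusion

A strict first-order gain at every depth does not imply consistency, even with universal blocks and unbounded total step size. In the regimes above, growth approaches a deepest model by contracting the differences that later blocks would need.

Our results assume a fixed scalar head, fixed features, exact normalization with unit gain, and small gradient steps. Theorem 3 also needs symmetry. In the indefinite case we prove that the floor is crossed, but not that $R^\star$ is reached. Trained heads and multiclass outputs are not covered.

## Appendix A. Preliminaries and Proof of Proposition 1

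Constants $c,C$ and those in $O(\cdot)$ never depend on $N$ or on the step. A superscript $+$ denotes the value after one step, and $\mathbb E'$ averages over an independent example. Norms of matrices are operator norms unless marked otherwise, and $\|V\|$ is the Hilbert–Schmidt norm. Assumption 2 implies that $\psi$ is $C^1$ and that $K'$ is $\frac12$-Hölder on $[-1,1]$.

**The top step.** The activation gradient at the top is $-a(u,y)(w-uz)$. The appended branch $h=V\psi=h_ww+h_\perp$ is therefore

$$h(z)=\eta\,\mathbb E'\big[K(\langle z,z'\rangle)\,a(u',y')\,(|v'|^2w-u'v')\big].\tag{1}$$

We have $\|V\|\le\eta\max|\ell'|$, and the Hessian of $R$ in $V$ is bounded on $\|V\|\le\frac12$. So for small $\eta_0$ the risk never increases, and it decreases strictly if $h\ne0$.

**The coordinate $s$.** We have $u=\tanh s$ and $|v|=\operatorname{sech}s$. Put $\alpha=h_w$ and $1+\beta=|v+h_\perp|/|v|$. Then $s^+=s+\Theta(u,\alpha,\beta)$, where

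$$u\cosh\Theta+\sinh\Theta=\frac{u+\alpha}{1+\beta}.$$

By the implicit function theorem, $\Theta$ is smooth for $|u|\le1$ and small $\alpha,\beta$, with

$$|\Theta-\alpha|+|\partial_u\Theta|=O(\alpha^2+|\beta|),\qquad \partial_\alpha\Theta=1+O(|\alpha|+|\beta|),\qquad \partial_\beta\Theta=O(1).\tag{2}$$

**Imbalance.** If $\mathbb P(y=-1)\le p<p_*$, then with $c_*=(p_*-p)\min|\ell'|$,

$$\mathbb E\,a(u,y)\ge2c_*\qquad\text{for each fixed }u\in[0,1].\tag{3}$$

**Proof of Proposition 1.** Since $\|\psi(z)-\psi(z')\|^2\le K'(1)|z-z'|^2$, each branch has supremum and Lipschitz constant at most $\frac12$ when $\eta_0$ is small. Suppose $z+h(z)=b(z'+h(z'))$ with $0<b\le1$. Then

$$b|z-z'|^2+(1-b)^2=|z-bz'|^2\le\tfrac14\big(b|z-z'|+1-b\big)^2,$$

which forces $z=z'$. So the stack is a homeomorphism onto its image.

Continuous predictors approach $R^\star$. Each of them equals $\langle w,\Phi(z)\rangle$ for some continuous map $\Phi:\mathbb S\to\mathbb S$ of the last representation. When all $K_n>0$, the branches include every polynomial map, so $V\psi(z)$ can approximate $\Phi(z)-z$ uniformly. ∎

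## Appendix B. Proof of Theorem 1

For the current representation, define

$$m_\sigma=\mathbb E[\omega v\mathbf 1_\sigma],\qquad Q_\sigma=\mathbb E[\omega vv^\top\mathbf 1_\sigma],\qquad \tau=\sum_\sigma\operatorname{tr}Q_\sigma,$$

$$A_\sigma=(GQ)_\sigma:=\sum_{\sigma'\in\Sigma}\big[K'(\sigma\sigma')Q_{\sigma'}+\sigma\sigma'K(\sigma\sigma')(\operatorname{tr}Q_{\sigma'})I\big].$$

Families indexed by $\Sigma$ carry the summed Euclidean or Frobenius inner product.

**Lemma 1 (One step).** *Suppose $|v|\le r$ on the data, where $r$ is below a small constant. Put $D=\eta(|m|^2+r^4)$. Every point with $\sigma\in\Sigma$ and $|v|\le r$ keeps its sign and satisfies*

$$v^+=(I-\eta A_\sigma)v-\eta b_\sigma+O(D),\tag{4}$$

*where $b_\sigma=O(r)$ does not depend on $v$. For some $e\ge c|m|^2$,*

$$\tau-\tau^+=\eta\big(2\langle Q,A\rangle+e\big)+O(rD).\tag{5}$$

*Finally, $R-R_\infty=\tau/2+O(r^4)$.*

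*Proof.* We have $u=\sigma(1-|v|^2/2)+O(r^4)$, which gives the last claim. Also $a(u,y)=\sigma\omega+O(r^2)$. Hölder continuity of $K'$ gives

$$K(\langle z,z'\rangle)=K(\sigma u')+K'(\sigma\sigma')\big(\langle v,v'\rangle-\sigma\sigma'|v|^2/2\big)+O(r^3).$$

Let $\mathbf K=(K(\sigma\sigma'))_{\sigma,\sigma'\in\Sigma}$ and

$$b_\sigma=\mathbb E'[K(\sigma u')a(u',y')u'v']=(\mathbf Km)_\sigma+O(r^3).$$

Then (1) yields

$$h_\perp=-\eta\Big[b_\sigma+\sum_{\sigma'}K'(\sigma\sigma')Q_{\sigma'}v+O(r^2|m|+r^4)\Big],$$

$$\sigma h_w=\eta\Big[\sum_{\sigma'}\sigma\sigma'K(\sigma\sigma')\operatorname{tr}Q_{\sigma'}+O(r^4)\Big].$$

Hence the sign is preserved, and $|z+h|^{-1}=1-\sigma h_w+O(\eta r|m|+\eta r^4)$. Multiplying by $v+h_\perp$ and using $r^2|m|\le|m|^2+r^4$ proves (4).

Squaring (4) and averaging against $\omega$ gives (5), with

$$e=2\langle m,\mathbf Km\rangle-\eta\sum_\sigma\mathbb E[\omega\mathbf 1_\sigma]\,|(\mathbf Km)_\sigma|^2.$$

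The eigenvalues of $\mathbf K$ lie in $[1-K(-1),2]$, and $K(-1)<1$. So $e\ge c|m|^2$ for small $\eta_0$. ∎

Below, $P$ denotes a quantity of the form $(2/\lambda)^{C}$ that may change between lines. We choose the exponent in the theorem so that $P\rho^{1/4}\le1$ for each of the finitely many $P$ that occur.

### Part (a)

**Step 1: Separate the scalar contraction.** Write $\theta=\theta_n$, which lies between two positive constants. The operator $G$ is symmetric and positive semidefinite, because $|K'(-1)|\le K'(1)$ and $|K(-1)|\le1$. It maps the family of identity matrices to $nd\theta/2$ times itself. With $Q^\circ=Q-\frac\tau{nd}I$ and $E=2\langle Q^\circ,GQ^\circ\rangle+e$, we obtain

$$\tau-\tau^+=\eta(\theta\tau^2+E)+O(rD),\qquad \frac2{nd}\sum_\sigma\operatorname{tr}A_\sigma=\theta\tau.\tag{6}$$

Apply Cauchy–Schwarz for the form $G$ to $Q^\circ$ and a rank-one projection. This gives

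$$\|A_\sigma-\tfrac12\theta\tau I\|\le C\sqrt E.\tag{7}$$

**Step 2: Factor out the affine maps.** On the initial caps write $v_k=g_{k,\sigma}+B_{k,\sigma}\xi_k$, where $g_0=0$, $B_0=\rho I$ and

$$B^+=(I-\eta A)B,\qquad g^+=(I-\eta A)g-\eta b.$$

Then $\xi_0=\xi$, and (4) gives $\|\xi_{k+1}-\xi_k\|_\infty\le CD_k\max_\sigma\|B_{k,\sigma}^{-1}\|$. Set

$$r_k=\max_\sigma\big(|g_{k,\sigma}|+2\|B_{k,\sigma}\|\big),\qquad J_k=\prod_\sigma(\det B_{k,\sigma})^{2/(nd)}.$$

We prove by induction that $\|\xi_k-\xi\|_\infty\le\sqrt\rho$ and $\tau_k\le\tau_0$. Assume this for all $j\le k$. Then $|v_j|\le r_j$, and the moment matrices of $\xi_j$ are at least $\lambda I/2$. Hence $\tau_j\ge\frac\lambda2\sum_\sigma(|g_{j,\sigma}|^2+\|B_{j,\sigma}\|_F^2)$, so

$$J_j\le r_j^2\le P\tau_j\le P\rho^2,\qquad\tau_j\le Cr_j^2.$$

Now (6) gives

$$D_j\le P(\tau_j-\tau_{j+1})\qquad(j\le k).\tag{8}$$

In particular $\tau_{k+1}\le\tau_0$. Compare the terms $j<k$ with an integral, and use $D_k\le P\tau_k$ for the last term. This gives

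$$\sum_{j\le k}D_j\tau_j^{-1/2}\le P\rho,\qquad \sum_{j\le k}D_j\tau_j^{-3/4}\le P\rho^{1/2}.\tag{9}$$

**Step 3: Bound the distortion.** By (6) and (9), for $i\le k$,

$$\log\frac{\tau_0}{\tau_i}\ge\sum_{j<i}\eta_j\Big(\theta\tau_j+\frac{E_j}{\tau_j}\Big)-1,\qquad \log\frac{J_0}{J_i}\le\sum_{j<i}\eta_j\theta\tau_j+1.$$

Subtract, and use $\tau_0\le CJ_0$ and $J_i\le P\tau_i$. We get

$$\sum_{j<i}\eta_jE_j/\tau_j\le\log P.\tag{10}$$

By (7), $\|A_\sigma\|\le\frac34\theta\tau+CE/\tau$. Also $\|(I-\eta A_\sigma)^{-1}\|\le\exp(\eta\|A_\sigma\|+CD)$. Therefore

$$\|B_{i,\sigma}^{-1}\|\le P\rho^{-1}(\tau_0/\tau_i)^{3/4}\le P\rho^{1/2}\tau_i^{-3/4}.$$

With (9), this gives $\|\xi_{k+1}-\xi\|_\infty\le P\rho\le\sqrt\rho$, which closes the induction.

**Step 4: Identify the rate.** By (8), $\tau_k$ decreases strictly, so every branch is nonzero. Since $D_k\ge c\eta_k\tau_k^2$ and $t_k\to\infty$, we have $\tau_k\to0$ and hence $r_k\to0$. By (6), (9) and (10),

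$$\tau_{k+1}=\tau_k(1-\eta_k\theta\tau_k-\varepsilon_k),\qquad\sum_k|\varepsilon_k|<\infty.$$

Thus $\tau_{k+1}/\tau_k\to1$, and

$$\frac1{\tau_{k+1}}-\frac1{\tau_k}=(1+o(1))\theta\eta_k+\frac{\varepsilon_k}{\tau_{k+1}}.$$

Kronecker's lemma gives $\sum_{j<k}\varepsilon_j/\tau_{j+1}=o(1/\tau_k)$. So $\tau_k\sim1/(\theta t_k)$, and Lemma 1 gives the stated risk. ∎

### Part (b)

**Step 1: Track the negative direction.** Put $\kappa=K'(1)$, $W=\mathbb E\omega$ and $S=Q-mm^\top/W$. The matrix $S$ is invariant under translations of $v$. Let $-\nu$ be its smallest eigenvalue. Let $\Delta$ be the diameter of the support of $v$, let $r$ be the maximum of $|v|$ on it, and let $\chi=\tau/\nu$.

The matrix $S_0/\rho^2$ is the Schur complement of $W$ in $\mathcal M_\sigma$. Hence $\lambda\rho^2\le\nu_0\le P\rho^2$ and $\chi_0\le P$. Also $\Delta_0\le2\rho$. We claim that as long as $\chi$ stays at least $-\frac12$,

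$$0<\nu\le\rho,\qquad \Delta\le3\sqrt{\nu/\lambda},\qquad\chi\le\chi_0.\tag{11}$$

**Step 2: Show that $\chi$ decreases.** Assume (11) and $\chi\ge-\frac12$. We have $|v-m/W|\le P\Delta$ and $|m|^2/W=\tau-\operatorname{tr}S\le P\nu$. So $r^2\le P\nu$, and clearly $\nu\le Pr^2$.

By (4), $v^+=\Gamma v+\text{const}+O(D)$ with $\Gamma=(1-\eta\tau)I-\eta\kappa S$. This matrix is positive definite. Its largest eigenvalue $\gamma=1+\eta\nu(\kappa-\chi)$ is attained on the lowest eigenvector of $S$. Consequently

$$\nu^+=\gamma^2\nu+O(PrD)\in[\nu/2,2\nu],\qquad\Delta^+\le\gamma\Delta+CD.\tag{12}$$

Moreover $\langle Q,A\rangle=\tau^2+\kappa\|Q\|_F^2$ and $\|Q\|_F^2\ge\nu^2-P\nu|m|^2$. So (5) and (12) give

$$\tau^+-\chi\nu^+\le-2\eta\kappa(1+\chi)\nu^2-c\eta|m|^2+PrD.$$

The last term is absorbed because $D\le P\eta(\nu^2+|m|^2)$. Hence

$$\chi-\chi^+\ge c\eta\,\frac{\nu^2+|m|^2}\nu\ge\frac D{P\nu}.\tag{13}$$

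**Step 3: Close the induction.** If $\chi_{k+1}\ge-\frac12$, then (13) gives $\sum_{j\le k}D_j/\nu_j\le P$. The relative errors in the recursion for $\nu$ therefore sum to at most $P\sqrt\rho$, and so does the increase of $\Delta/\sqrt\nu$.

A factor $\gamma_j$ exceeds one only when $\chi_j<\kappa$. By (13), those steps have $\sum\eta_j\nu_j\le C$. Thus $\nu_{k+1}\le C\nu_0\le\rho$, which proves (11).

**Step 4: Cross the floor.** Suppose $\chi_k\ge-\frac12$ for all $k$. Then (12) gives $1/\nu_k\le C(1/\nu_0+Pt_k)$, so $\sum\eta_k\nu_k=\infty$. This contradicts (13).

At the first $k$ with $\chi_k<-\frac12$, we still have $r_k^2\le P\nu_k\le P\rho$, by (4) and (12), or directly if $k=0$. Hence $R(f_k)-R_\infty\le-\nu_k/4+P\nu_k^2<0$. The risk never increases afterwards. ∎

## Appendix C. Proof of Theorem 2 and Its Corollaries

Constants may now depend on $p,\lambda,\Lambda$. For a random vector $X$, put $\|X\|_*=\|\mathbb EXX^\top\|^{1/2}$. This is a norm, and for scalar $\phi$,

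$$|\mathbb E[\phi X]|\le\|\phi\|_{L^2}\|X\|_*,\qquad\|\phi X\|_*\le\|\phi\|_\infty\|X\|_*.$$

**Step 1: Define a reference trajectory.** Let $\bar s_0=0$, $\bar u=\tanh\bar s$, $r=\operatorname{sech}\bar s$, and

$$\bar h=\eta K(\bar u^2)\,\mathbb E[a(u,y)|v|^2],\qquad\bar s^+=\bar s+\Theta(\bar u,\bar h,0).$$

Thus $(r/r^+)^2=1+2\bar u\bar h+\bar h^2$. Put $\hat v=v/r$ and $\mu=\|\hat v\|_*$. Let $\varepsilon$ be the supremum of $|s-\bar s|$ over the image of the initial band, and let $\delta=\varepsilon+\mu$.

We show by induction that $\delta\le N^{-1/4}$ up to and including the first step $k_1$ with $\bar s\ge N^{1/5}$. Under this bound, $u=\bar u+O(r^2\varepsilon)$ and $|\hat v|=1+O(\varepsilon)$. By (2) and (3), $\bar s^+-\bar s\asymp\eta r^2$. So during this phase

$$\sum\eta r^2\le CN^{1/5},\qquad\sum\eta r^4\le C,\qquad e^{2\bar s_k}\asymp1+t_k.$$

In particular, the numbers $\zeta=\eta(r^2\delta+r^4)$ have bounded sum.

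**Step 2: Estimate one step.** For each $z$ in the image of the band,

$$\langle z,z'\rangle=\bar u^2+O(r^2\varepsilon)+r^2\langle\hat v,\hat v'\rangle.$$

So $K(\langle z,\cdot\rangle)-K(\bar u^2)$ has $L^2$ norm $O(r^2\delta)$. Put $m=\mathbb E[a(\bar u,y)\hat v]$ and $b=\eta K(\bar u^2)\bar u\,m$, and note that $|m|\le C\mu$. From (1),

$$h_w=\bar h+O(\eta r^4\delta),\qquad h_\perp/r=-b+O(\eta r^2\delta\mu),\qquad|z+h|=\frac r{r^+}+O(\eta r^2\delta).$$

It follows that

$$\hat v^+=\hat v-b+e,\qquad\|e\|_*\le C\eta r^2\delta\mu.\tag{14}$$

Since $\bar u^+-\bar u=O(\eta r^4)$, we also get $m^+=m-\mathbb E[a(\bar u,y)]\,b+O(\zeta\mu)$. The vector $b$ is a small nonnegative multiple of $m$, so (3) gives

$$|m^+|\le|m|-2c_*|b|+C\zeta\mu.\tag{15}$$

Finally, (2) gives

$$\varepsilon^+\le(1+C\eta r^4)\varepsilon+C(|b|+\zeta\mu).\tag{16}$$

**Step 3: Sum the errors.** By (14) and (15), both $\mu_k$ and $\sum_{j<k}|b_j|$ are at most $C\mu_0+C\sum_{j<k}\zeta_j\mu_j$. Gronwall's inequality bounds both by $C\mu_0\le CN^{-1/2}$. Then (16) gives $\varepsilon_k\le CN^{-1/3}$. This closes the induction, and shows that $k_1$ is finite and

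$$\sum_{j<k_1}\|e_j\|_*\le CN^{1/5-1/4-1/2}=o(N^{-1/2}).$$

**Step 4: Apply Theorem 1.** At step $k_1$, take $\Sigma=\{1\}$, $\rho=2r\le4e^{-N^{1/5}}$ and $\xi=\hat v/2$. By (14), the moment matrix of Theorem 1 is $L(\mathcal M+o(1))L^\top$, where

$$L=\begin{pmatrix}1&0\\-\frac12\sum_{j<k_1}b_j&\frac1{2\sqrt N}I\end{pmatrix},\qquad\|L^{-1}\|\le C\sqrt N.$$

Its smallest eigenvalue is at least $c/N$ in case (a) and at most $-c/N$ in case (b). Also $\mathbb E\omega\ge2c_*$. Since $\rho$ decays faster than every power of $N$, Theorem 1 applies with $c/N$ in place of $\lambda$.

Before step $k_1$ we have $h_w>0$, so the risk decreases strictly. Moreover $t_{k_1}\ge\exp(N^{1/5})$, and

$$R(f_{k_1})-R(1)=\tfrac12r^2(\mathbb E\omega+o(1))>0.$$

Monotonicity of the risk gives the time bound in (b). ∎

**Proof of Corollary 1.** With $c_\ell=|\ell'(1)|+|\ell'(-1)|$, we have $y|\ell'(y)|=c_\ell(p_1-\mathbf 1_{y=-1})$. Under either input law, every affine function $\phi$ satisfies $\mathbb E\phi^4\le3(\mathbb E\phi^2)^2$. By Cauchy–Schwarz,

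$$\mathbb E\big[y|\ell'(y)|\phi^2\big]\ge c_\ell\big(p_1-\sqrt{3p}\big)\mathbb E\phi^2.$$

The second-moment matrix of $(1,\sqrt Nv)$ is at least $I$. So $\mathcal M\succeq c_\ell(p_1-\sqrt{3p})I$, and the other hypotheses hold with $\Lambda=2$. ∎

**Proof of Corollary 2.** Let $\Pi$ be the coordinate projection of $\mathbb R^M$ onto the negative examples. We use two known limits, in probability, for an $M\times N$ matrix $Z$ with independent $\mathcal N(0,1/M)$ entries.

- Its extreme singular values tend to $1\pm\sqrt\alpha$ [14].
- The largest eigenvalue of $(Z^\top Z)^{-1}Z^\top\Pi Z$ tends to $\sin^2\min\{\pi/2,\ \arcsin\sqrt p+\arcsin\sqrt\alpha\}$ [15, 16].

Write $x_i=g_i/|g_i|$ with $g_i$ standard Gaussian. Gaussian concentration gives $\max_i\big||g_i|/\sqrt N-1\big|\to0$, and gives the band condition with probability tending to one. The first limit then gives the covariance condition with $\Lambda=5$.

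Let $X$ have rows $(1,\sqrt Nv_i)/\sqrt M$, so that $\mathcal M=c_\ell X^\top(p_1I-\Pi)X$. Let $Y$ have as rows the $w^\perp$ components of $g_i/\sqrt M$. Take an independent vector $g\sim\mathcal N(0,I_M/M)$. Since $|\Pi g|^2\to p$ and $|g|\to1$, there is an orthogonal matrix $U=U(g)$ commuting with $\Pi$ such that $|Ug-\mathbf 1/\sqrt M|\to0$.

The matrix $Z=(g,U^\top Y)$ has independent $\mathcal N(0,1/M)$ entries, and $\|X-UZ\|\to0$. Hence

$$\mathcal M=c_\ell Z^\top(p_1I-\Pi)Z+o(1).$$

By the two limits, $\lambda_{\min}(\mathcal M)$ is bounded away from zero and has the claimed sign. ∎

## Appendix D. Proof of Theorem 3

Constants depend only on $p,K,\ell$, and $\delta$ is chosen last.

**Step 1: Define a cone of branches.** Call a branch *radial of size $\varepsilon$* if, off the poles, $h(z)=\alpha(s)w+\beta(s)v$ with

$$c_0\varepsilon\le\alpha\le\varepsilon,\qquad|\alpha'|+|\alpha''|\le C_0\varepsilon\operatorname{sech}s,\qquad|\beta|\le C_0\delta\varepsilon,\qquad|\beta'|\le C_0\delta\varepsilon\operatorname{sech}s.$$

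Here $c_0=c_*\min K/(2\max|\ell'|)$, and $C_0=C_0(K)$ is fixed in Step 4. Sums of radial branches are radial, and their sizes add.

If $\varepsilon\le\sqrt\delta$, the block preserves the direction of $v$. By (2), it acts on $s$ by a map $T$ with

$$\tfrac12c_0\varepsilon\le T(s)-s\le2\varepsilon,\qquad\log T'(s)=\alpha'(s)+O(\sqrt\delta\,\varepsilon\operatorname{sech}s).\tag{17}$$

**Step 2: Bound the distortion.** Consider any stack of such blocks. Let $F$ be its action on $s$, and let $s_l(s)$ be the input to block $l$. By the first part of (17),

$$\sum_l\varepsilon_l\operatorname{sech}s_l\le C\int_{\mathbb R}\operatorname{sech}\le C.\tag{18}$$

So every consecutive sub-stack has derivative in $[1/C,C]$.

Call a positive function $\phi$ of the input coordinate *flat* if

$$|\log\phi(s)-\log\phi(0)|\le C(|s|+\sqrt\delta).$$

Positive combinations and products of boundedly many flat functions are flat. Let $H_l(s)$ be the derivative of the stack above block $l$, evaluated along the orbit of $s$. By (17) and (18),

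$$\log H_l=\sum_{j>l}\alpha_j'(s_j)+O(\sqrt\delta).$$

The derivative of this sum in $s$ is bounded, again by (18). So $H_l$ is flat.

**Step 3: The majority dominates every flat average.** Let $\tilde F$ be $C$-Lipschitz with $\tilde F(0)\ge0$, and let $\phi$ be flat. The ratio of $|\ell'(y\tanh\tilde F(s))|\phi(s)$ to its value at $s=0$ differs from one by at most $e^{C(|s|+\sqrt\delta)}-1$. By Jensen's inequality, this error has mean at most $2^{C\delta}e^{C\sqrt\delta}-1$. For small $\delta$, (3) therefore gives

$$c_*\phi(0)\le\mathbb E[a(\tanh\tilde F,y)\phi]\le\mathbb E\big[|a(\tanh\tilde F,y)|\phi\big]\le2\max|\ell'|\,\phi(0).\tag{19}$$

**Step 4: Every gradient update is radial.** At block $l$, the negative gradient of the loss with respect to $z+h(z)$ is

$$a(f,y)\,\phi\,\Big(w-\frac{\vartheta v}{|v|^2}\Big),\qquad\phi=\frac{H_l\operatorname{sech}^2F}{|z+h|},\qquad\vartheta=\frac{u+\alpha}{1+\beta}.$$

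Here $|\vartheta|\le2$, $\phi$ is flat, and $\phi(0)\asymp e^{-2F(0)}$.

By symmetry, the direction of $v'$ is uniform given $(s',y')$. Let $\zeta$ be its cosine with $v$, and put $t=uu'+|v||v'|\zeta$. The density of $\zeta$ is proportional to $(1-\zeta^2)^{(d-3)/2}$, so integration by parts gives

$$\mathbb E_\zeta[\zeta K(t)]=\frac{|v||v'|}{d-1}\,\mathbb E_\zeta[(1-\zeta^2)K'(t)].$$

The update therefore adds $\dot\alpha_lw+\dot\beta_lv$ to the branch, where

$$\dot\alpha_l=\eta_{k,l}\,\mathbb E'[a\phi K(t)],\qquad\dot\beta_l=-\frac{\eta_{k,l}}{d-1}\,\mathbb E'[a\phi\vartheta(1-\zeta^2)K'(t)],$$

and $a,\phi,\vartheta$ are evaluated at the primed example. Put $\dot\varepsilon_l=\eta_{k,l}\mathbb E[|a|\phi]$.

As $s$ varies, $z$ moves along a great circle at speed $\operatorname{sech}s$. Hence $|\partial_st|\le\sqrt{1-t^2}\operatorname{sech}s$ and $|\partial_s^2t|\le\operatorname{sech}s$. Together with Assumption 2 and $1/(d-1)\le2\delta$, this gives all the upper bounds of Step 1.

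For fixed $z$ and $\zeta$, the function $\phi K(t)$ is flat in the primed input. So (19) gives $\dot\alpha_l\ge c_0\dot\varepsilon_l$. The update is thus radial, of size

$$\dot\varepsilon_l\asymp\eta_{k,l}\,e^{-2F(0)}.\tag{20}$$

Applied to a zero block, this also shows that every insertion gradient is nonzero.

**Step 5: Close the induction.** Suppose that up to step $k$ all branches are radial of size at most $\sqrt\delta$, and that $e^{2F_j(0)}\asymp1+t_j$. By (20) and the spread condition, every size after the next update is at most $C\delta\le\sqrt\delta$. The same holds along the segment joining the old and new parameters.

By (2), the derivative of $F$ along that segment is

$$\dot F=\sum_lH_l\,\dot\alpha_l(s_l)\,\big(1+O(\sqrt\delta)\big).$$

This function is flat, and $\dot F(0)\asymp\eta_ke^{-2F_k(0)}$. Hence

$$e^{2F_{k+1}(0)}-e^{2F_k(0)}\asymp\eta_k,$$

with constants independent of $k$, which closes the induction. Along the same segment, (19) gives

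$$\dot R=-\mathbb E\big[a(f,y)\,\dot F\operatorname{sech}^2F\big]<0.$$

**Step 6: Identify the limit.** Since $F_k(s)\ge F_k(0)-C|s|\to\infty$, we have $f_k\to1$ off the poles. Applying (19) to $\tilde F=F_k+b$ for each $b\ge0$ gives

$$R(f_k)-R(1)=\int_0^\infty\mathbb E\big[a(\tanh(F_k+b),y)\operatorname{sech}^2(F_k+b)\big]\,db\asymp1-\tanh F_k(0)\asymp\frac1{1+t_k}.$$

∎
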